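# Limits of Local Operations for Generating the Extreme Points of the Subtour Elimination Polytope of the STSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Subtour Elimination Problem (SEP) is the standard linear programming relaxation of the Symmetric Travelling Salesman Problem (STSP). Boyd and Elliott-Magwood gave operations that build extreme points of its polytope from smaller ones. One of these, edge-splitting, produced over 85% of the extreme points that they listed on 7 to 12 vertices. We ask how far a longer list of operations could go. An operation has *order* $k$ if it deletes at most $k$ vertices and adds at most $k$ new ones, attached in any way.

We show that for infinitely many $n$, some extreme point on $n$ vertices cannot be obtained from any smaller extreme point by an operation of order at most $n/58$. The obstruction is a large prime in the denominator. If intermediate extreme points of any size are allowed, the denominator is the only obstruction. Two extreme points with the same denominator are then connected by operations of order 2. Otherwise the order needed is $\Theta(\log q)$, where $q$ is the largest prime with different exponents in the two denominators. Finally, for each fixed denominator, finitely many operations and starting points do suffice to build all extreme points with that denominator from smaller ones.

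*Key Words:* polyhedral combinatorics, subtour elimination polytope, extreme points

## § 1. Introduction

The *Symmetric Travelling Salesman Problem* (STSP) asks for a cheapest Hamiltonian cycle, or *tour*, in the complete graph $K_n=(V,E)$. Its standard relaxation is the *Subtour Elimination Problem* (SEP), whose feasible region we denote by $S^n$. Benoit and Boyd [1] computed the metric integrality gap of this relaxation for small $n$ from a list of the extreme points of $S^n$, and so it is useful to know how these points can be generated.

Boyd and Elliott-Magwood [4], extending operations in [5], showed that splitting a vertex into an edge of value 1, or expanding it into a suitable odd cycle, turns an extreme point into a larger one. Reductions of a similar kind for the 2-edge-connected subgraph relaxation appear in [8]. Splitting alone gave most of the points listed in [4]. The points not reached by the two operations required an expensive search through graphs and cobases, and one might hope that further operations would make this search unnecessary.

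The two operations of [4] cannot suffice, because they preserve denominators. Boyd and Pulleyblank [5] found extreme points with unbounded denominators, and Pritchard [13] found some with exponentially large Fibonacci denominators. These examples do not by themselves exclude other operations, since an operation of bounded size can double the denominator. We know of no earlier lower bound for arbitrary operations.

In Section 2 we prove such a bound. For infinitely many $n$ there is an extreme point on $n$ vertices which is not obtained from any smaller one by replacing at most $n/58$ vertices (Theorem 2.7). This is best possible up to the constant. In Section 3 we allow the number of vertices to go up and down, and we determine within a constant factor the order of the operations needed to connect *any* two extreme points (Theorem 3.5 and Corollary 3.6). In Section 4 we return to generation from smaller points, and show that finitely many operations suffice once the denominator is fixed (Theorem 4.1). This covers, for example, the half-integer extreme points.

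We end this section with our notation. For $S\subseteq V$, let $\delta(S)$ and $\gamma(S)$ be the sets of edges with exactly one end and with both ends in $S$, and write $x(F)=\sum_{e\in F}x_e$. For $n\ge3$, the polytope $S^n$ is defined by

$$
\begin{array}{lll}
(1.1)& x(\delta(v))=2 & \text{for all } v\in V,\\
(1.2)& x(\delta(S))\ge 2 & \text{for all } \emptyset\ne S\subsetneq V,\\
(1.3)& x_e\ge0 & \text{for all } e\in E.
\end{array}
$$

A *point* is a member of some $S^n$, and an *extreme point* is an extreme point of some $S^n$. We identify $x$ with its weighted support graph $G_x$, up to isomorphism, so the *edges* of $x$ are those of positive value. A *1-edge* has value 1. A set $S$ is *tight* if $x(\delta(S))=2$, or equivalently $x(\gamma(S))=|S|-1$. The *denominator* $\operatorname{den}(x)$ is the least positive integer $D$ for which $Dx$ is integral.

For $Z\subseteq V$, a *$Z$-variation* is a real vector $d$ on the edges of $x$ meeting $Z$ such that $d(\delta(T))=0$ for every tight $T\subseteq Z$. It satisfies $d(\gamma(T))=0$ for these sets, and so vanishes on each 1-edge inside $Z$. A point is extreme if and only if its only $V$-variation is zero.

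Two extreme points $x$ and $y$ are related by an *operation of order $k$* if there are vertex sets $U$ and $U'$, each of size at most $k$, such that $G_x-U$ and $G_y-U'$ are isomorphic as weighted graphs. These sets need not be connected, and they may meet any number of edges. An extreme point is *$k$-irreducible* if no operation of order $k$ relates it to an extreme point with fewer vertices.

## § 2. Results on denominators and irreducible extreme points

In this section we first bound the effect of an operation on the denominator. We then give an operation that nearly attains this bound, and combine the two results.

We begin with some known facts. The first is the laminar cobasis theorem, with the sets containing a chosen vertex replaced by their complements.

**Theorem 2.1** (Cornuéjols et al. [6]). *Let $x$ be an extreme point and let $r\in V$. There is a laminar family $\mathcal L$ of tight subsets of $V\setminus\{r\}$, containing $V\setminus\{r\}$ and all its singletons, such that the only vector $d$ on the edges of $x$ with $d(\delta(S))=0$ for all $S\in\mathcal L$ is zero.* □

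The *children* of $S\in\mathcal L$ are its maximal proper subsets in $\mathcal L$.

To *split* a vertex $z$, we replace it by a 1-edge $uv$ and distribute the edges at $z$ so that $u$ and $v$ each receive total value 1. At most one edge may be divided into two parts. Splitting has order 2 and preserves the denominator.

**Theorem 2.2** (Boyd and Elliott-Magwood [4, Theorem 2.9]). *Splitting a vertex of an extreme point gives an extreme point.* □

Shrinking a tight set of a point gives a point, provided that at least three vertices remain. The following converse is standard.

**Lemma 2.3.** *Replace a vertex $z$ of a point by a non-negatively weighted graph on a set $Z$, dividing each edge $zw$ among edges from $Z$ to $w$. Suppose that the resulting vector $x$ satisfies (1.1), and that $x(\gamma(T))\le|T|-1$ for all non-empty $T\subseteq Z$. Then $x$ is a point.*

*Proof.* Inequality (1.2) is immediate if one side of the cut contains $Z$ or lies inside $Z$. Otherwise submodularity gives
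$$x(\delta(S))\ge x(\delta(S\cap Z))+x(\delta(S\cup Z))-x(\delta(Z))\ge2.\qquad\square$$

Our first bound does not depend on the number of edges meeting the replaced vertices.

**Theorem 2.4.** *Let $x$ be an extreme point, and let $U$ be a set of $k\ge2$ vertices. Let $D$ be a positive integer such that $Dx_e$ is an integer for every edge $e$ not meeting $U$. Then $\operatorname{den}(x)$ divides $\Delta D$ for some positive integer $\Delta\le6^{k-3/2}$. If $k=2$ we may take $\Delta=1$.*

*Proof.* Choose $r\in U$ and take $\mathcal L$ from Theorem 2.1. For each non-singleton $S\in\mathcal L$, let $E_S$ be the set of edges joining different children of $S$. Every vector $d$ on the edges satisfies
$$2d(E_S)=\sum_{C\text{ a child of }S}d(\delta(C))-d(\delta(S)).$$
Let $A$ be the matrix whose rows are the incidence vectors of the sets $\delta(v)$, $v\ne r$, and of the sets $E_S$. By this identity, $Ax$ is integral and the columns of $A$ are independent. Each column has at most two ones in vertex rows and at most one in a set row.

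Let $F$ be the set of edges meeting $U$, and let $y$ be the restriction of $Dx$ to $F$. From now on we keep only the columns of $A$ indexed by $F$. Then $Ay$ is integral.

Call a row *special* if it belongs to a vertex of $U\setminus\{r\}$, or to a set with at least two children meeting $U$. There are at most $(k-1)+(k-2)=2k-3$ special rows. Let $A''$ consist of these rows, and let $A'$ consist of the remaining, *ordinary*, rows.

For $w\notin U$, let $\pi(w)$ be the smallest member of $\mathcal L$ that contains $w$ and meets $U$. An edge inside $U$ has no entry in an ordinary row. An edge $uw$ with $u\in U$ and $w\notin U$ has an entry in row $w$. If it also has an entry in an ordinary set row $S$, then the child of $S$ containing $w$ avoids $U$, and so $S=\pi(w)$.

Form a multigraph $\Gamma$ whose nodes are the ordinary rows and one extra node $*$. Each $e\in F$ joins the ordinary rows in which it has entries, with any missing ends placed at $*$. The components of $\Gamma-*$ are single nodes or stars centred at set rows, possibly with parallel edges. No set row is adjacent to $*$. Hence each cycle of $\Gamma$ is a loop at $*$, a pair of parallel edges, or a 4-cycle $*,w,S,w'$ with $S=\pi(w)=\pi(w')$.

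Given a cycle, let $z\in\mathbf R^F$ be alternately $1$ and $-1$ on it (just $1$ on a loop), and zero elsewhere. Then $A'z=0$. We claim that $A''z$ has entries in $\{0,1,-1\}$, with at most six of them non-zero. This is clear for loops and parallel pairs.

For a 4-cycle, write its edges in order as $u_1w,u_2w,u_3w',u_4w'$. Here $u_2,u_3\in S$. Also $u_1,u_4\notin S$, for otherwise the first or last edge would belong to $E_S$. Thus $u_1\ne u_3$ and $u_2\ne u_4$, and no vertex row receives two contributions of the same sign. Only the first and last edges can contribute to special set rows, and their signs are opposite. This proves the claim.

Take a maximal forest $B$ of $\Gamma$. For $f\in F\setminus B$, let $z^f$ be the vector of its fundamental cycle, signed so that $z^f_f=1$. Then
$$y^0=y-\sum_{f\notin B}y_fz^f$$
is supported on $B$, and $A'y^0$ is integral. Repeatedly removing a leaf of $B$ other than $*$ shows that $y^0$ is integral. If $B=F$ we are done.

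Otherwise let $M$ be the matrix with columns $A''z^f$. Then $M(y_f)_{f\notin B}$ is integral. The columns of $M$ are independent, since the $z^f$ are independent, $A$ is injective and $A'z^f=0$. Choose a non-singular square submatrix of $M$ using all its columns, and let $\Delta$ be the absolute value of its determinant. By Cramer's rule each $\Delta y_f$ with $f\notin B$ is an integer, so $\Delta y$ is integral. Hadamard's inequality gives $\Delta\le6^{(2k-3)/2}$. If $k=2$ then $M$ has one row, and $\Delta=1$. □

Applying the theorem in both directions gives the following.

**Corollary 2.5.** *An operation of order 2 preserves the denominator. An operation of order $k\ge2$ preserves the exponent in the denominator of every prime greater than $6^{k-3/2}$.* □

To obtain a linear lower bound we need exponentially large *primes*, and not just exponentially large denominators. The next construction supplies them. The general idea of encoding linear systems in a combinatorial polytope or relaxation is well known; see [2] and [14].

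**Theorem 2.6.** *Let $x$ be an extreme point and let $p$ be a prime. Some vertex of $x$ can be replaced by at most $22\log_2p+10$ vertices so as to give an extreme point with denominator $p\cdot\operatorname{den}(x)$.*

*Proof.* Let $D=\operatorname{den}(x)$. If $p$ divides $D$, choose an edge $e$ with $p\nmid Dx_e$ and put $t=x_e$. Split an end of $e$ into $u$ and $v$ so that $u$ receives all of $e$, and let $F=\{e\}$. If $p\nmid D$, put $t=1$, split any vertex into $u$ and $v$, and let $F=\delta(u)\setminus\{uv\}$. In both cases $F$ has total value $t$, and $p\nmid Dt$.

Split $u$ into $u_1$ and $u_2$, giving $u_1$ the edges $F$ and a part of $uv$ of value $1-t$. Then split $v$ into $v_1$ and $v_2$, giving $v_1$ the edges to $u_1$ and $u_2$. We obtain an extreme point $x'$ in which the edges at $v_1$ have values $1,t,1-t$. Here and below, edges of value zero are omitted.

Let $l=\lfloor\log_2p\rfloor$. The binary digits of $p$ give integers $a_0=1,a_1,\dots,a_l=p$ with $a_{i+1}=2a_i+b_i$ and $b_i\in\{0,1\}$. Consider the equations
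$$
(2.1)\qquad \sigma+\beta_0=1,\quad \alpha_i+\beta_i=1,\quad \alpha_i'+\beta_i=1,\quad \alpha_i+\alpha_i'+b_i\sigma+\beta_{i+1}=1\qquad(0\le i<l).
$$
They force $\alpha_i=\alpha_i'=a_i\sigma$ and $\beta_i=1-a_i\sigma$, so a solution is determined by $\beta_l$. We use the solution with $\sigma=t/p$. Then $\beta_l=1-t$, and all the other variables lie strictly between 0 and 1.

Make one list of variables for each equation, and a *master* list of all the variables. For a list of length $j$, take a cycle of length $2j$ on new vertices. Its edges are alternately 1-edges and edges labelled by the variables of the list, and the edge labelled $\xi$ has value $1-\xi$. For each variable $\xi$, join all the edges labelled $\xi$ into one cycle $C_\xi$, in which they alternate with new edges of value $\xi$. Call the resulting weighted graph $y$. It satisfies (1.1). There are $3l+2$ variables, with at most $8l+2$ occurrences in (2.1), so $y$ has at most $22l+8$ vertices.

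We check that $y$ is a point. The cycle of an equation has total value one less than its length, and its proper vertex subsets induce forests. By Lemma 2.3 we may therefore shrink all these cycles. Each $C_\xi$ then consists of a master edge of value $1-\xi$ and a path of value $\xi$ between the ends of that edge.

A cut separating vertices of the master cycle contains at least two of its edges. Each contributes at least 1, if we count a labelled edge together with its path. Any other cut separates some equation from the whole master cycle. The paths of the variables in that equation each cross the cut at least twice, and their values sum to 1. So $y$ is a point.

Let $\rho$ be an end of the master edge labelled $\beta_l$. The edges at $\rho$ have values $1,t,1-t$. Replace $v_1$ in $x'$ by $G_y-\rho$, attaching the edges at $v_1$ in place of the corresponding edges at $\rho$. Lemma 2.3 shows that this gives a point $x''$. In all, one vertex of $x$ has been replaced by at most $22l+10$ vertices.

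Let $d$ be a variation on the whole vertex set of $x''$. Since $x'$ is extreme, $d$ vanishes on every edge that is not inside $G_y-\rho$. It also vanishes on all 1-edges. Hence on $C_\xi$ it takes some value $d_\xi$ on the unlabelled edges and $-d_\xi$ on the labelled ones, with $d_{\beta_l}=0$. The cycles of the equations are tight, so the numbers $d_\xi$ satisfy the homogeneous form of (2.1). Thus $d=0$, and $x''$ is extreme.

All values of $x''$ are multiples of $1/(pD)$, and the values of $x$ are sums of them. One of them is $t/p$, which is not a multiple of $1/D$. Hence $\operatorname{den}(x'')=pD$. □

We can now prove the lower bound.

**Theorem 2.7.**

1. *For all $k\ge2$ and $n\ge3$, there is a $k$-irreducible extreme point with more than $n$ and fewer than $n+57k$ vertices.*
2. *For infinitely many $n$, some extreme point of $S^n$ is $\lfloor n/58\rfloor$-irreducible.*
3. *For all sufficiently large $n$, at least $2^{n/23}$ non-isomorphic extreme points with at most $n$ vertices are $\lfloor n/58\rfloor$-irreducible.*

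*Proof.* By Bertrand's postulate there is a prime $p$ with $6^{k-3/2}<p\le2\cdot6^{k-3/2}$. Let $a$ be the largest exponent of $p$ in the denominator of an extreme point with at most $n$ vertices. By Theorem 2.6, a larger exponent occurs on at most $n+22\log_2p+9<n+57k$ vertices. Among the extreme points with exponent larger than $a$, take one with fewest vertices. It has more than $n$ vertices, and it is $k$-irreducible by Corollary 2.5. This proves part 1, and taking $k=n$ proves part 2.

For part 3, put $k=\lfloor n/58\rfloor$ and consider the primes with $6^k<p\le2^{(n-12)/22}$. Since $6^{1/58}<2^{1/22}$, Chebyshev's estimate shows that there are $\Omega(2^{n/22}/n)$ of them. By Theorem 2.6 applied to the triangle, each is the denominator of an extreme point with at most $n$ vertices. A smallest extreme point whose denominator is divisible by $p$ is $k$-irreducible. Its denominator is at most $6^n$, by Theorem 2.4 with $U=V$ and $D=1$. So the same point serves at most $n/k$ of these primes. □

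## § 3. Results on the equivalence of extreme points

In this section we show that the denominator is the only obstruction, provided that we may pass through extreme points of any size. The idea is to replace every vertex by a set that determines the values of its own boundary edges. These sets can then be reconnected freely.

We say that a set $Z$ is *grown* if it arises from a single vertex by successive splittings.

**Lemma 3.1.** *Suppose that splitting a vertex of $Z$ turns $Z$ into $Z'$. Forgetting the new 1-edge, and adding the two parts of the divided edge, maps $Z'$-variations to $Z$-variations. Moreover, if $Z$ is grown, then every $Z$-variation that vanishes on $\delta(Z)$ is zero.*

*Proof.* The first statement holds because each tight subset of $Z$ expands to a tight subset of $Z'$.

The second is trivial for a single vertex, and we pass from $Z$ to $Z'$ by induction. A $Z'$-variation vanishing on $\delta(Z')$ has image zero. It is therefore supported on the new 1-edge $uv$ and the two parts of the divided edge. It vanishes on $uv$, and the equations at $u$ and $v$ then show that it vanishes on both parts. □

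Fix $D\ge2$, and consider points whose values are multiples of $1/D$. A *lock* is a tight set $Z$ such that all edges of $\delta(Z)$ have value $1/D$ and the only $Z$-variation is zero. The $2D$ edges of $\delta(Z)$ have distinct ends in $Z$, since otherwise the values $1$ and $-1$ on two of them would give a $Z$-variation. We call these ends the *terminals*.

The weighted graph induced on a lock determines its tight subsets and its terminals. Hence, by Lemma 2.3, a copy of a lock can replace any vertex of such a point, and the copy is again a lock. A point whose vertex set is partitioned into locks is extreme.

**Proposition 3.2.** *Let $x$ be an extreme point with denominator $D\ge2$. For every sufficiently large $n$, a sequence of splittings turns $x$ into a point whose vertex set is partitioned into $n$ grown locks.*

*Proof.* Let $\epsilon$ be the least edge value in any point obtainable from $x$ by splittings. It exists because all such values are multiples of $1/D$, and $\epsilon<1$ since $D\ge2$. No splitting can divide an edge of value $\epsilon$. After some splittings we may assume that $x$ has $n$ vertices, a 1-edge, and an edge of value $\epsilon$.

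Suppose that $e$ and $f$ are distinct edges at a vertex $z$, and that $e$ has value $\epsilon$. We *couple* them by three splittings.

**Step 1** List the edges at $z$ with $e$ first and $f$ last. Split $z$ into $u$ and $v$, giving the first unit of value to $u$. Then $u$ receives all of $e$, and $v$ receives all of $f$.

**Step 2** Split $u$ into $u_1$ and $u_2$, giving $u_1$ the edge $e$ and a part of $uv$ of value $1-\epsilon$.

**Step 3** Split $v$ into $v_1$ and $v_2$, giving $v_1$ the edge to $u_1$ and a part $f'$ of $f$ of value $\epsilon$ (possibly all of $f$).

The four new vertices induce a cycle in which $u_1u_2$ and $v_1v_2$ are 1-edges, $u_1v_1$ has value $1-\epsilon$, and $u_2v_2$ has value $\epsilon$. They form a tight set. So every variation on a set containing them satisfies
$$(3.1)\qquad d_e=d_{f'}=d_{u_2v_2}=-d_{u_1v_1}.$$

Now take a vertex meeting an edge $e_0$ of value $\epsilon$, and let $Z$ denote the set grown from it so far. Call an edge meeting $Z$ *tied* if it has value $\epsilon$ and every $Z$-variation takes the same value on it as on $e_0$. Tied edges remain tied under further splittings, by Lemma 3.1.

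We maintain that every vertex of $Z$ meets a tied edge. As long as some $f\in\delta(Z)$ is not tied, couple it with a tied edge at its end in $Z$. By (3.1) this preserves our condition and increases the number of tied edges in $\delta(Z)$. That number is at most $2/\epsilon$, so eventually all edges of $\delta(Z)$ are tied. The equation $d(\delta(Z))=0$ then forces every $Z$-variation to vanish on $\delta(Z)$, and hence everywhere by Lemma 3.1.

Every neighbour of $Z$ now meets an edge of value $\epsilon$. As $G_x$ is connected, we can treat all $n$ original vertices in turn, without changing the sets already finished or dividing their boundary edges.

At the end, every edge of $x$ consists of parts of value $\epsilon$. Since $x$ has a 1-edge, $1/\epsilon$ is an integer, and since $x/\epsilon$ is integral, this integer is a multiple of $D$. Thus $\epsilon=1/D$, and the $n$ sets are locks. □

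To reconnect the locks we use splitting-off.

**Theorem 3.3** (Lovász [10, Problem 6.53]). *Let $z$ be a vertex of even degree in a multigraph, and let $j\ge2$. Suppose that any two vertices other than $z$ are joined by $j$ edge-disjoint paths. Then the edges at $z$ can be paired so that deleting $z$, and replacing each pair $za,zb$ by $ab$, leaves a $j$-edge-connected multigraph.* □

A *switch* replaces two edges $ab,cd$ by $ad,cb$. Let $\mathcal H_n$ be the set of $2D$-regular, $2D$-edge-connected multigraphs on $\{1,\dots,n\}$, where $n\ge2$. These multigraphs have no loops.

**Lemma 3.4.** *For $D\ge2$, any two members of $\mathcal H_n$ are connected by switches within $\mathcal H_n$.*

*Proof.* The set $\mathcal H_2$ has one member. Let $n\ge3$ and $z=n$. For $H\in\mathcal H_{n-1}$ and a set $P$ of $D$ of its edges, form $H_P$ by replacing each $ab\in P$ by $za,zb$. Then $H_P\in\mathcal H_n$, and by Theorem 3.3 every member of $\mathcal H_n$ has this form.

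Exchanging $ab\in P$ for an adjacent edge $ac\notin P$ changes $H_P$ by a switch, which replaces $zb,ac$ by $zc,ab$. Since $H$ is connected, such exchanges move $P$ to any other set of $D$ edges. Also, $H$ has $D(n-1)\ge D+2$ edges. So before any switch in $\mathcal H_{n-1}$ we can move $P$ away from the two edges involved, and then make the same switch in $H_P$. The lemma follows by induction. □

**Theorem 3.5.** *Two extreme points are connected by operations of order 2, through extreme points of any size, if and only if they have the same denominator. It suffices to use splitting, its inverse, and switches of two edges of equal value.*

*Proof.* Necessity is Corollary 2.5. Let $x$ and $y$ have denominator $D$. If $D=1$, both are tours and arise from the triangle by splittings. So let $D\ge2$. By Proposition 3.2 we may assume that each is partitioned into the same number $n\ge3$ of grown locks.

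Take a lock $Z$ of $x$, and shrink it to a single vertex by undoing its splittings in reverse order. Every intermediate point is extreme. Indeed, a $V$-variation vanishes on all edges meeting the other locks. It then vanishes inside what remains of $Z$ by the second statement of Lemma 3.1, which depends only on the weighted graph induced on that set.

For the same reason, we can expand this single vertex into a copy of a lock of $y$, by splittings that pass only through extreme points. Doing this for each lock, we may assume that $x$ and $y$ have the same locks.

They now differ only in the perfect matching on the terminals. Shrinking the locks turns such a matching into a $2D$-regular multigraph. By Lemma 2.3, the matching gives a point whenever this multigraph belongs to $\mathcal H_n$, and that point is extreme. The switches of Lemma 3.4 lift to switches of the matching, so we can make the two multigraphs equal.

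The matchings then differ by permutations of the terminals within each lock. Transposing two terminals of one lock is a switch that leaves the multigraph unchanged, so we can also make the matchings equal. Finally, a switch of $ab,cd$ has order 2, with $U=U'=\{a,c\}$. □

**Corollary 3.6.** *Let $x$ and $y$ be extreme points with different denominators, and let $q$ be the largest prime whose exponents in the two denominators differ. Let $k\ge2$ be least such that operations of order $k$ connect $x$ to $y$ through extreme points of any size. Then*
$$\log_6q+\tfrac32\ \le\ k\ \le\ 22\log_2q+10.$$

*Proof.* The lower bound is Corollary 2.5. For the upper bound, use Theorem 2.6, with primes at most $q$, to raise both denominators to their least common multiple. Then apply Theorem 3.5. □

## § 4. An application: Generating all extreme points with a given denominator

The sequences in Section 3 may pass through very large points. In this section we use locks to show that, for a fixed denominator, generation from smaller points is also possible.

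**Theorem 4.1.** *For each positive integer $D$ there is an integer $k(D)$ with the following property. Every extreme point with denominator $D$ and more than $k(D)$ vertices is obtained, by an operation of order $k(D)$, from an extreme point with denominator $D$ and fewer vertices.*

For $D=1$ this is clear. Fix $D\ge2$, and fix a lock, with $\lambda$ vertices say. One exists by Theorem 2.6 and Proposition 3.2.

We will delete a large but bounded number of small tight sets, rejoin almost all the loose edges, and attach locks to the few that remain. Replacing a part with small boundary by a bounded gadget is familiar from kernelization [3]. The difficulty here is that a point may have no tight set of a suitable intermediate size.

A *piece* is a tight set $Z$ of a point with denominator $D$, together with its inner edges and one *stub* for each edge of $\delta(Z)$. The stub has the value of that edge. A piece has at most $2D$ stubs, and a stub has one of $D$ possible values.

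A *network* is a non-empty collection of disjoint pieces with a matching on some of the stubs. Matched stubs must have equal values and lie in different pieces. The other stubs are *open*. For a set $X$ of pieces, let $\partial(X)$ be the total value of its stubs that are not matched within $X$. The network is *feasible* if $\partial(X)\ge2$ for every non-empty $X$.

Let $W$ be the direct sum, over the pieces $Z$, of the spaces of $Z$-variations. Each stub $a$ is a coordinate functional on $W$, and we identify a matched pair $\{a,b\}$ with the functional $a-b$, up to sign. The network is *rigid* if the matched pairs and the open stubs span the dual space $W^*$.

**Lemma 4.2.** *A feasible rigid network with at most $h$ open stubs can be completed to an extreme point with denominator $D$ by adding at most $2\lambda Dh$ vertices, attached only at the open stubs.*

*Proof.* The total value of the open stubs is $2m/D$ for an integer $m$ with $D\le m\le Dh/2$. Divide them into $2m$ parts of value $1/D$, and attach two parts to each of $m$ new vertices $v_i$. Add a cycle $s_1t_1s_2t_2\cdots s_mt_m$ in which each $s_it_i$ has value $1/D$ and the other edges have value 1. Join $v_i$ to $s_i$ and $t_i$ by edges of value $1-1/D$. Turn the matched pairs into edges, adding the values of parallel edges. Then (1.1) holds.

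By Lemma 2.3, we may check (1.2) with the pieces shrunk. A cut separating vertices of the new cycle has value at least 2, since a cut containing $s_it_i$ also contains $v_is_i$ or $v_it_i$. Any other cut has a side $X$ avoiding the cycle. Removing $v_i$ from $X$ does not increase the value of the cut, because $2-2/D\ge2/D$. So it suffices to consider a single $v_i$ or a set of pieces, and in both cases (1.2) holds.

Now replace the $3m$ new vertices by locks. A variation of the resulting point vanishes on all edges meeting these locks. It therefore gives an element of $W$ annihilated by all open stubs and matched pairs, where its value on merged parallel edges is divided arbitrarily. By rigidity it is zero. The point is thus extreme, and its denominator is $D$. □

Two open stubs of a feasible network *conflict* if both belong to some set $X$ of pieces with $\partial(X)<4$. Since stub values are at most 1, matching two non-conflicting stubs of equal value preserves feasibility. The next bound is in the spirit of the bounds for important separators in [12].

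**Lemma 4.3.** *There is an integer $K\ge1$, depending only on $D$, such that each open stub of a feasible network conflicts with at most $K$ others.*

*Proof.* Regard the pieces as vertices and the matched pairs as edges. By feasibility, a set $X$ with $\partial(X)<4$ is connected. It has at most $4D$ open stubs and at most $4D$ leaving edges.

In any multigraph with stubs attached to its vertices, call a connected vertex set *$b$-small* if it has at most $4D$ stubs and at most $b$ leaving edges. Put $K_0=4D$ and $K_b=4D+bK_{b-1}$. We claim that the $b$-small sets containing a given vertex $v$ together contain at most $K_b$ stubs. This is clear for $b=0$.

For $b>0$, let $Y$ be a maximal $b$-small set containing $v$, if there is one. Let $X\not\subseteq Y$ be another $b$-small set containing $v$. Then $Y\not\subseteq X$, so some edge inside $Y$ leaves $X$. Hence, in the graph with $Y$ deleted, every component of $X\setminus Y$ is $(b-1)$-small. Each such component contains the outer end of one of the at most $b$ edges leaving $Y$. The claim follows by induction, and we take $K=K_{4D}$. □

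**Lemma 4.4.** *Let $c\ge0$. Suppose that the open stubs of a feasible network are divided into "pinned" and "free" stubs so that*

1. *the matched pairs and the pinned stubs span $W^*$, and*
2. *for each value, the number of pinned stubs exceeds the number of free stubs by at most $c$.*

*Then open stubs can be matched so as to give a feasible rigid network with at most $D(3K+c+1)$ open stubs.*

*Proof.* Suppose that some value has at least $K+2$ pinned stubs and at least $2K+1$ free stubs. By Lemma 4.3 we can choose pinned stubs $a,a'$ and a free stub $b$ of this value, no two of which conflict. Consider three moves: match $a$ with $b$; match $a'$ with $b$; or match $a$ with $a'$ and pin $b$. Each preserves feasibility and condition 2. We show that one of them preserves condition 1.

Let $N\subseteq W$ be the common kernel of the matched pairs and of the pinned stubs other than $a,a'$. The map $(a,a')$ is injective on $N$. If the first move fails, some $d\in N$ has $(a(d),a'(d),b(d))=(1,0,1)$. If the second fails, some $d'\in N$ gives the triple $(0,1,1)$. If both fail, then $d,d'$ is a basis of $N$. The map $(a-a',b)$ sends this basis to $(1,1)$ and $(-1,1)$, so it is injective on $N$ and the third move succeeds.

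Repeat this as long as possible. Each value then has at most $2K+c$ pinned stubs. Finally, match non-conflicting free stubs of equal value as long as possible. This leaves at most $K+1$ free stubs of each value. □

To arrange condition 2 we use the augmenting-path argument of matroid intersection [7].

**Lemma 4.5.** *Let the elements of a matroid be coloured with $D$ colours, and give each colour $\theta$ an integer quota $q_\theta$. Suppose that some basis exceeds no quota. If a basis $B$ exceeds the quotas by a total of $\mu$, then some basis $B'$ with $|B'\setminus B|\le D\mu$ exceeds no quota.*

*Proof.* Draw an arc from $\theta$ to $\theta'$ if $B-e+f$ is a basis for some $e\in B$ of colour $\theta$ and some $f\notin B$ of colour $\theta'$. Let $R$ be the set of colours reachable from a chosen colour that is over its quota.

The elements with colours outside $R$ are spanned by the elements of $B$ with colours outside $R$. So every basis has at least as many elements with colours in $R$ as $B$ does. Hence some colour in $R$ is under its quota.

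Make all the exchanges along a shortest path to that colour. The path has no shortcuts, so the exchanges are triangular and give a basis. The total excess falls by one, and fewer than $D$ elements enter. Now repeat. □

*Proof of Theorem 4.1.* Put
$$P=(4D+1)^D,\quad c=2D(P+1),\quad h=D(3K+c+1),\quad g=2\lambda Dh,\quad s=g+P+1.$$
Below, "bounded" means bounded by a function of $D$.

Let $x$ be an extreme point with denominator $D$ and more than $g+1$ vertices. Take $\mathcal L$ from Theorem 2.1, and choose a minimal $S\in\mathcal L$ with $|S|>g$. Regard $x$ as a network without open stubs, whose pieces are $V\setminus S$ and the children of $S$. Each child has at most $g$ vertices. Each member of $\mathcal L$, or its complement, lies inside a piece, so this network is rigid.

If we delete at least one child, the remaining network is feasible by (1.2). It is also rigid, as we see by extending elements of its space $W$ by zero.

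Let $N$ be the number of pieces. If $N\le s$, delete all the children. This removes more than $g$ and at most $sg$ vertices, and leaves at most $2D\le h$ open stubs. We then go directly to Step 3′. So suppose that $N>s$.

**Step 1′** *Delete a balanced set of pieces.* In a spanning set of functionals, $a-b$ can always be replaced by one of $a,b$ so that the set still spans. Hence there is a spanning set $I$ consisting of exactly one stub from each matched pair.

The *profile* of a piece records, for each value, the number of its stubs of that value in $I$ minus the number outside $I$. There are at most $P$ profiles, and the profiles of all the pieces sum to zero. Group the children by profile, and put $V\setminus S$ in a group of its own. From each group, of size $N_i$ say, delete $\lfloor sN_i/N\rfloor$ pieces. This deletes more than $g$ and at most $s$ pieces, all of them children. Each coordinate of the sum of their profiles has absolute value at most $c$.

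From now on $W$ refers to the remaining network. Let $n_\theta$ be the number of its stubs of value $\theta$, and let $q_\theta$ be the number of these that belong to $I$. The remaining stubs in $I$ span $W^*$, and
$$(4.1)\qquad |2q_\theta-n_\theta|\le c.$$

**Step 2′** *Rejoin the stubs.* Consider the linear matroid whose elements are all the stubs and all the matched pairs, coloured by value, with quotas $q_\theta$. The remaining stubs in $I$ contain a basis within the quotas.

By rigidity there is also a basis $B$ made of matched pairs and open stubs. There are at most $2Ds$ open stubs, so $B$ has at most $n_\theta/2+Ds$ elements of colour $\theta$. By (4.1) its total excess is bounded. Lemma 4.5 gives a basis $B'$ within the quotas which contains only boundedly many single stubs.

For each $\theta$, add matched pairs of value $\theta$ to $B'$ until the quota is reached or no such pair is left. By (4.1), only boundedly many matched pairs now lie outside $B'$. Next, whenever $B'$ contains both a pair and one of its stubs, remove the pair and include its other stub. This happens boundedly often, and $B'$ remains a spanning set within the quotas.

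Open all the pairs that are not in $B'$, and pin the single stubs in $B'$. The network is still feasible, and condition 1 of Lemma 4.4 holds. Suppose that it has $m_\theta$ matched pairs, $i_\theta$ pinned stubs and $f_\theta$ free stubs of value $\theta$. Then
$$2m_\theta+2i_\theta\le2q_\theta\le n_\theta+c=2m_\theta+i_\theta+f_\theta+c,$$
which is condition 2. Lemma 4.4 now gives a feasible rigid network with at most $h$ open stubs.

**Step 3′** *Complete the network.* By Lemma 4.2, adding at most $g$ vertices gives an extreme point $y$ with denominator $D$. We deleted more than $g$ vertices, so $y$ is smaller than $x$. The two points agree away from the deleted vertices, the added vertices, and the vertices carrying a stub that was open at some stage. All three sets have bounded size. □

Every vertex of a point with denominator $D$ meets at most $2D$ edges. The operations in Theorem 4.1 therefore form a finite list of replacement rules. Unlike splitting, such a rule need not always produce an extreme point, so its output must be tested.

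**Corollary 4.6.** *For fixed $D$, the non-isomorphic extreme points with denominator $D$ and at most $n$ vertices can be listed in time polynomial in $n$ and the number of points listed.*

*Proof.* Begin with those on at most $k(D)$ vertices, and apply the rules in all possible ways to each point found. Each point gives polynomially many candidates. Feasibility and extremality can be tested in polynomial time [9], and so can isomorphism, since the degrees and the number of possible values are bounded [11]. □

We close with two questions that our arguments leave open. First, the bound obtained for $k(D)$ is far too large for computation, and we do not know its best value even for $D=2$. Second, Corollary 3.6 and Theorem 3.5 connect all extreme points whose denominators are powers of 2 by operations of bounded order. We do not know whether operations of bounded order can generate all of these points from smaller ones.

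## References

[1] Benoit, G., Boyd, S.: Finding the exact integrality gap for small traveling salesman problems. Mathematics of Operations Research **33** (2008) 921–931.

[2] Billera, L.J., Sarangarajan, A.: All 0-1 polytopes are traveling salesman polytopes. Combinatorica **16** (1996) 175–188.

[3] Bodlaender, H.L., Fomin, F.V., Lokshtanov, D., Penninkx, E., Saurabh, S., Thilikos, D.M.: (Meta) kernelization. Journal of the ACM **63** (2016), Article 44.

[4] Boyd, S., Elliott-Magwood, P.: Structure of the extreme points of the subtour elimination polytope of the STSP. RIMS Kôkyûroku Bessatsu **B23** (2010) 33–47.

[5] Boyd, S., Pulleyblank, W.R.: Optimizing over the subtour polytope of the travelling salesman problem. Mathematical Programming **49** (1991) 163–187.

[6] Cornuéjols, G., Fonlupt, J., Naddef, D.: The traveling salesman problem on a graph and some related integer polyhedra. Mathematical Programming **33** (1985) 1–27.

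[7] Edmonds, J.: Matroid intersection. Annals of Discrete Mathematics **4** (1979) 39–49.

[8] Fonlupt, J., Mahjoub, A.R.: Critical extreme points of the 2-edge connected spanning subgraph polytope. Mathematical Programming **105** (2006) 289–310.

[9] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer-Verlag, Berlin (1988).

[10] Lovász, L.: Combinatorial Problems and Exercises. North-Holland, Amsterdam (1979).

[11] Luks, E.M.: Isomorphism of graphs of bounded valence can be tested in polynomial time. Journal of Computer and System Sciences **25** (1982) 42–65.

[12] Marx, D.: Parameterized graph separation problems. Theoretical Computer Science **351** (2006) 394–406.

[13] Pritchard, D.: $k$-edge-connectivity: approximation and LP relaxation. arXiv:1004.1917 (2010).

[14] Průša, D., Werner, T.: Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. SIAM Journal on Optimization **29** (2019) 1745–1771.
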